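# ON FINDING GOOD SEARCH STRATEGIES FROM A DIMENSION-FREE NUMBER OF SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orponen and Greiner showed that $2(nC/\epsilon)^2\ln(2n/\delta)$ trials per experiment suffice to learn, with confidence $1-\delta$, a satisficing search strategy whose cost is within $\epsilon$ of the optimum. Here $n$ is the number of unknown success probabilities and $C$ is the largest cost of a search. Later work reduced the dependence on $n$ to linear. We prove that

$$O\!\left(\Big(\frac{C}{\epsilon}\Big)^2\Big(d+\ln\frac1\delta\Big)\right)$$

trials suffice, where $d$ measures the price of performing experiments ahead of need and can always be taken at most $n$. For evaluating an arbitrary Boolean function with test costs $c_i$, we have $d\le(\sum_i\sqrt{c_i})^2/C$. If the unknown probabilities lie in $[\alpha,1-\alpha]$, then also $d\le1/\alpha$, so the number of trials does not depend on $n$ at all. Both bounds are optimal up to a constant factor. The improvement requires a new method: optimizing for the observed frequencies can take $\Omega(n/\log n)$ trials on instances where our method takes a constant number.

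## INTRODUCTION

Suppose that a device is accepted or rejected by a complicated rule involving a million independent checks. Each check has a price, and checking may stop once the verdict is certain. Every check is known to pass between one tenth and nine tenths of the time, but the exact rates must be learned from devices that have been examined in full. How many such devices are needed to design an inspection plan whose expected cost exceeds the best possible by at most one per cent of the price of a full examination? The known general bounds call for a number that grows with the number of checks. We show that a fixed number is enough, whatever the rule and however many checks it involves.

This task is a *satisficing search problem* in the sense of Simon and Kadane [16]. Garey [6] treated an early case, and the version above is now called stochastic Boolean function evaluation [4]. Orponen and Greiner [15] (see also [7]) studied a general model with unknown probabilities. They analysed the *plug-in* method, which returns an optimal strategy for the observed frequencies, and obtained the quadratic bound quoted in the abstract.

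A theorem of Guo, Huang, Tang and Zhang [8] on product distributions improves that bound to $O(n(C/\epsilon)^2\ln(1/\delta))$. A standard entropy calculation, repeated in Lemma 1 below, sharpens it to $O((C/\epsilon)^2(n+\ln(1/\delta)))$. The most recent work concerns a learner that sees only the experiments performed in its own searches. Over $M$ searches, Harada, Kawase and Sumita [10] obtain regret $\tilde O(C\sqrt{nM})$ for every Boolean function. Gupta, Nagarajan, Tan and Zhuo [9] obtain the same for $k$-of-$n$ testing, with a matching lower bound already for $k=1$. These rates again correspond to a sample linear in $n$. The lower bounds in [8, 9] show that linear growth cannot be avoided on all instances.

We replace $n$ by a finer parameter $d$. For Boolean function evaluation, our result shows that growth with $n$ comes entirely from rare outcomes. If the probabilities lie in $[\alpha,1-\alpha]$, the number of trials needed per experiment, in the worst case over functions and costs, is

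$$\Theta\!\left(\Big(\frac{C}{\epsilon}\Big)^2\Big(\min\Big\{n,\frac1\alpha\Big\}+\ln\frac1\delta\Big)\right).$$

For fixed $\alpha$ and large $n$, so few trials do not determine the joint distribution of the outcomes, and the plug-in strategy may overfit badly. The overfitting would disappear if the outcomes of the *current* search could be added to the sample before the strategy is chosen. Reading all of them would defeat the purpose of the search. However, the number of successes in a random half of $N$ trials fluctuates by at least about $\sqrt{\alpha N}$, and one extra observation can usually be hidden in this fluctuation. The enlarged sample can therefore be simulated exactly by performing each experiment in advance with probability $O(1/\sqrt{\alpha N})$.

Several ingredients are borrowed. Symmetry between the sample and the test point is the basis of leave-one-out arguments such as [11]. Hiding one observation in noise is the idea behind perturbed-leader algorithms [13, 5]; here we pay to see those coordinates on which the hiding fails. Our concentration proof uses Marton's device of conditioning on the bad event [14], and the last step is a standard selection by exponential weights [2]. The weights $\sqrt{c_iC}$ also occur in the analysis of $k$-of-$n$ testing in [9]. Sample bounds independent of $n$ were known for prophet inequalities [3, 12], by arguments specific to those stopping problems.

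## BASIC NOTIONS: STRATEGIES AND SURCHARGES

We use the model of [15]. A *search structure* $I$ consists of:

- a finite set of independent *experiments*, each with outcome 1 (success) or 0;
- a *result function*, which labels each set of performed experiments, together with their outcomes, as Success, Failure or Undecided;
- a nonnegative *cost function* $c$ on sequences of distinct experiments, which is zero on the empty sequence and does not decrease when a sequence is extended.

A *strategy* is a decision tree that repeats no experiment on a path and stops only where the result is decided. Let $C>0$ be the largest cost of a sequence.

The experiments $e_1,\dots,e_n$ are *undetermined*: their success probabilities $p=\langle p_1,\dots,p_n\rangle$ are unknown. Any other experiments have known probabilities. For $r\in[0,1]^n$, let $P_r$ be the product distribution on $\{0,1\}^n$ with means $r$. Let $c(s;r)$ be the expected cost of strategy $s$ when the unknown probabilities equal $r$. For $x\in\{0,1\}^n$, the value $c(s;x)$ is then the expected cost given that the undetermined outcomes are $x$, and

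$$c(s;r)=\mathbf E_{X\sim P_r}\,c(s;X)\in[0,C].$$

As in [15], we fix a class $\mathcal S$ of strategies and an optimizer that maps each $r$ to a strategy $s_r\in\mathcal S$ minimizing $c(\cdot\,;r)$ within $\mathcal S$. We write $c^*(r)=c(s_r;r)$. The learned strategy is compared with the best member of $\mathcal S$. If $\mathcal S$ is a restricted class, the learned strategy need not belong to it.

We need one new notion. Call $w\in[0,\infty]^n$ a *surcharge vector* if it has the following property. Let $A\subseteq\{1,\dots,n\}$ have $w(A)=\sum_{i\in A}w_i<\infty$, and assign a strategy $s^a\in\mathcal S$ to each $a\in\{0,1\}^A$. Then there is a single strategy which, whenever the experiments in $A$ have outcomes $a$, costs at most $w(A)$ more than $s^a$, whatever the other outcomes are. We say that this strategy *previews* $A$ and continues with $s^a$. For empty $A$ we take the assigned strategy itself.

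Every structure has the surcharge vector $\langle\infty,\dots,\infty\rangle$, and any entry of a surcharge vector may be raised to $\infty$. The usual examples have much smaller surcharges. Call a structure *regular* if

- a decided result is unchanged by further experiments, and
- the cost depends only on the set of experiments performed, and is subadditive.

In a regular structure we may take $w_i=c(\langle e_i\rangle)$: perform $A$, and then follow $s^a$, reusing the outcomes already seen. And-or trees are regular when a search pays once for each edge on the paths to the leaves it visits.

A regular structure is *additive* if the cost of a set is the sum of the costs $c_i$ of its members. Evaluating any Boolean function with priced variables is an additive structure.

We use the following standard facts [1, 17]. Here $D$ is relative entropy and $\mathrm{kl}$ is its Bernoulli case.

- *Hoeffding.* If $Y$ is the average of $m$ independent variables, each confined to an interval of length $b$, then $\mathbf Ee^{\lambda(Y-\mathbf EY)}\le e^{\lambda^2b^2/(8m)}$ and $\Pr[Y-\mathbf EY\ge\eta]\le e^{-2m\eta^2/b^2}$.
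- *Chernoff.* If $T$ is binomial with parameters $M,a$, then $\Pr[T\le Ma/2]\le e^{-Ma/8}$ and $\Pr[M\,\mathrm{kl}(T/M\,\|\,a)>y]\le2e^{-y}$.
- *Pinsker.* The total variation distance between $P$ and $Q$ is at most $\sqrt{D(Q\|P)/2}$.
- *Bretagnolle–Huber.* The two error probabilities of a test between $P$ and $Q$ sum to at least $\frac12e^{-D(Q\|P)}$.
- Relative entropy obeys the chain rule and the data processing inequality, and $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$.

## THE COMPLEXITY OF FINDING A GOOD STRATEGY WITH PREVIEWS

Our main result applies to every search structure.

**Theorem 1** *There is a randomized procedure with the following property. It is given a structure $I$, a surcharge vector $w$, a number $0<\delta<1$, and $N$ trials of each undetermined experiment, and it returns a deterministic strategy $\hat s$. Let $p$ be the true probability vector, let $\bar p_i=\min\{p_i,1-p_i\}$ and $B=\{i:w_i=\infty\}$, and define*

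$$d=|B|+\Big(\sum_{i\notin B}u_i\Big)^2,\qquad u_i=\min\left\{\sqrt{\frac{w_i}{C}},\ \frac{w_i}{C\sqrt{\bar p_i}}\right\},$$

*where the second entry of the minimum is omitted if $\bar p_i=0$. If $0<\epsilon\le C$ and*

$$N\ \ge\ 2000\Big(\frac C\epsilon\Big)^2\Big(d+\ln\frac5\delta\Big),$$

*then*

$$\Pr[\,c(\hat s;p)\le c^*(p)+\epsilon\,]\ \ge\ 1-\delta.$$

(The procedure is told neither $d$ nor any bound on the $\bar p_i$. We have not tried to optimize the constant.)

With all surcharges infinite, $d=n$, and we recover the best previous bound. The following cases are immediate from the definition of $d$ and the Cauchy–Schwarz inequality.

**Corollary 1** *For a regular structure, take $w_i=c(\langle e_i\rangle)$.*

*(a) If the structure is additive, then for every $p$ we have $d\le d_0:=(\sum_{i=1}^n\sqrt{c_i})^2/C\le n$.*

*(b) If all $p_i\in[\alpha,1-\alpha]$, then $d\le(\sum_iw_i/C)^2/\alpha$. In particular, $d\le1/\alpha$ for every additive structure, and $d\le h^2/\alpha$ for an and-or tree of height $h$ with unit edge costs.*

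**Proof of Theorem 1.** Scale the costs so that $C=1$. Put $m=\lfloor N/3\rfloor$, $L=\ln(5/\delta)$ and $U=\sum_{i\notin B}u_i$.

The procedure relies on a coupling. Given that $2m$ trials contain $t$ successes, the number of successes among the first $m$ has the distribution

$$h_t(k)=\binom tk\binom{2m-t}{m-k}\Big/\binom{2m}{m},$$

whatever the success probability. This sequence is log-concave, hence unimodal. Its total variation distance from its shift by one is therefore

$$\rho(t):=\tfrac12\sum_k|h_t(k)-h_t(k-1)|=\max_kh_t(k).$$

Write $\bar t=\min\{t,2m-t\}$. The estimates $\binom jk\le2^j/\sqrt{j+1}$ and $\binom{2m}m\ge4^m/(2\sqrt m)$ give

$$\rho(t)\ \le\ \frac{2\sqrt m}{\sqrt{(t+1)(2m-t+1)}}\ \le\ \frac2{\sqrt{\bar t+1}}.\tag{1}$$

By a maximal coupling we can draw a pair $(K^0,K^1)$ such that $K^0$ and $K^1-1$ both have distribution $h_t$, while $\Pr[K^0\ne K^1]=\rho(t)$. We call this a *$t$-pair*.

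Let $T_i$ be the number of successes in the first $2m$ trials of $e_i$. The procedure has three steps.

*Step 1.* For each $i\in B$, treat $e_i$ from now on as an experiment of known probability $T_i/(2m)$. The indices in the next two steps range over the remaining undetermined experiments.

*Step 2.* Let $g_i$ be the more frequent outcome in the first $2m$ trials of $e_i$, with ties going to 0. Let $v_i=(\bar T_i+1)/m$, and call $i$ *cheap* if $w_i\le v_i$. Generate $m$ *candidate* strategies independently, each as follows.

Draw a $T_i$-pair $(K_i^0,K_i^1)$ independently for every $i$. For an outcome vector $x$, define the probability vector $q(x)$ by

$$q(x)_i=K_i^{x_i}/(m+1).$$

Call $i$ *critical* if $K_i^0\ne K_i^1$, and let $A$ be the set of indices that are both critical and cheap. The candidate previews $A$ and continues with $s_{q(x')}$, where $x'_i$ is the outcome of $e_i$ for $i\in A$, and $x'_i=g_i$ for $i\notin A$.

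*Step 3.* Form $m$ outcome vectors from the next $m$ trials, simulating the experiments of known probability. Let $\hat a_j$ be the average cost of the $j$th candidate on these vectors. Return candidate $j$ with probability proportional to $\exp(-\sqrt{2mL}\,\hat a_j)$.

Let $p'$ be $p$ with its entries in $B$ replaced by the estimates of Step 1. The analysis rests on two lemmas.

**Lemma 1** *With probability at least $1-e^{-L}$, every strategy $s$ satisfies $|c(s;p')-c(s;p)|\le(\sqrt{|B|}+\sqrt L)/\sqrt m$.*

**Lemma 2** *If $B$ is empty, then with probability at least $1-4e^{-L}$,*

$$c(\hat s;p)-c^*(p)\ \le\ \frac{22U+4\sqrt L}{\sqrt m}+\frac{8L}m.$$

To deduce the theorem, condition on the trials of the experiments in $B$. The other trials are independent of these, so Lemma 2 applies to the structure produced by Step 1 and bounds $c(\hat s;p')-c^*(p')$. Apply Lemma 1 to $\hat s$ and to $s_p$, and use $c^*(p')\le c(s_p;p')$. The hypothesis on $N$ gives $m\ge600(d+L)/\epsilon^2$, and in particular $8L/m\le\sqrt{L/m}$. Hence, with probability at least $1-5e^{-L}=1-\delta$,

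$$c(\hat s;p)-c^*(p)\ \le\ \frac{2\sqrt{|B|}+22U+7\sqrt L}{\sqrt m}\ \le\ \sqrt{\frac{537(d+L)}m}\ \le\ \epsilon,$$

where the middle step is the Cauchy–Schwarz inequality.

*Proof of Lemma 1.* For $i\in B$, integrating the Chernoff bound gives

$$\mathbf Ee^{m\,\mathrm{kl}(p'_i\|p_i)}\le1+\int_0^\infty\tfrac12e^{y/2}\cdot2e^{-y}\,dy=3.$$

By independence and Markov's inequality, with probability at least $1-e^{-L}$,

$$D(P_{p'}\|P_p)=\sum_{i\in B}\mathrm{kl}(p_i'\|p_i)\le\frac{|B|\ln3+L}{m}.$$

All costs lie in $[0,1]$, so Pinsker's inequality proves the claim.

*Proof of Lemma 2.* Arrange the first $2m$ trials in a table with one column per experiment and independent rows $Z^1,\dots,Z^{2m}\sim P_p$. Its vector of column sums is $T$. Let $X\sim P_p$ be an independent row, representing a future search, and define

$$F(T)=\mathbf E\big[\,c\big(s_{(Z^1+\dots+Z^m+X)/(m+1)};X\big)\ \big|\ T\,\big].$$

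This is what the search would cost if we could add $X$ to half of the table for free.

Let $\pi_i$ be the true probability of the outcome $1-g_i$ of $e_i$, and define

$$G(T)=\sum_i\ell_i,\qquad\ell_i=\begin{cases}\rho(T_i)\,w_i&\text{if $i$ is cheap,}\\ \rho(T_i)\,\pi_i&\text{otherwise.}\end{cases}$$

Consider a candidate $s$ and an outcome vector $x$. We have $q(x')=q(x)$ unless some index is critical, is not cheap, and has $x_i\ne g_i$. Therefore

$$c(s;x)\ \le\ c(s_{q(x)};x)+w(A)+\#\{i:\ i\text{ critical, not cheap},\ x_i\ne g_i\}.$$

Given $T$, the columns of the table are independent. So for each fixed $x$, the vector $q(x)$ has the same conditional distribution as $(Z^1+\dots+Z^m+x)/(m+1)$. Averaging over the pairs and over $x\sim P_p$ yields

$$\mathbf E[\,c(s;p)\mid T\,]\ \le\ F(T)+G(T).\tag{2}$$

Lemma 2 follows from (2) and the next three statements, since $2\sqrt2+1/\sqrt2<4$.

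**Lemma 2.1** *With probability at least $1-e^{-L}$, we have $F(T)\le c^*(p)+\sqrt{2L/m}$.*

**Lemma 2.2** *With probability at least $1-e^{-L}$, we have $G(T)\le22U/\sqrt m+8L/m$.*

**Lemma 2.3** *Given $T$, with probability at least $1-2e^{-L}$, we have*

$$c(\hat s;p)\le\mathbf E[c(s;p)\mid T]+\sqrt{L/(2m)}+\sqrt{2L/m}.$$

*Proof of Lemma 2.1.* Let $\mathcal E$ be the event that the inequality fails, and suppose that it has probability $\beta>0$. Let $Q$ be the distribution of the table conditioned on $\mathcal E$, and let $Q_j$ be its marginal on the first $j$ rows. Since $\mathcal E$ depends only on the column sums, $Q$ is invariant under permuting each column separately. In particular, its rows are exchangeable.

Put $D_j=D(Q_j\,\|\,Q_{j-1}\times P_p)$. By the chain rule,

$$D_1+\dots+D_{2m}=D(Q\,\|\,P_p^{2m})=\ln(1/\beta).$$

Deleting the first row maps $Q_{j+1}$ to $Q_j$, and maps $Q_j\times P_p$ to $Q_{j-1}\times P_p$. Thus $D_j\le D_{j+1}$ by data processing, and so

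$$D_{m+1}\le\frac{\ln(1/\beta)}m.\tag{3}$$

Now consider the following function of $m+1$ rows, with values in $[-1,1]$:

$$\phi(z^1,\dots,z^{m+1})=c(s_q;z^{m+1})-c(s_p;z^{m+1}),\qquad q=\frac{z^1+\dots+z^{m+1}}{m+1}.$$

Under $Q_m\times P_p$, its mean is $\mathbf E[F(T)\mid\mathcal E]-c^*(p)$, which exceeds $\sqrt{2L/m}$.

Under $Q_{m+1}$, condition on $q$. By the invariance of $Q$, the columns are then independent uniform arrangements of their entries, so the last row has distribution exactly $P_q$. The conditional mean of $\phi$ is therefore $c(s_q;q)-c(s_p;q)$. This is at most 0, because $s_q$ is optimal for $q$.

By Pinsker's inequality the two means differ by at most $\sqrt{2D_{m+1}}$. With (3) this gives $\ln(1/\beta)>L$, as required.

*Proof of Lemma 2.2.* Let $\lambda=m/8$. The $\ell_i$ are independent, so by Markov's inequality it is enough to prove

$$\mathbf Ee^{\lambda\ell_i}\le e^{22\lambda u_i/\sqrt m}.\tag{4}$$

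Fix $i$ and drop the subscript. Write $\ell=\rho(T)z$, where $z=w$ if $w\le v$, and $z=\pi$ otherwise.

Suppose first that $\pi\le v$. Then $z\le\min\{w,v\}$ and $v\ge\bar p$, so (1) gives

$$\ell\ \le\ \frac{2\min\{w,v\}}{\sqrt{mv}}\ \le\ \frac{2u}{\sqrt m}.$$

It remains to consider, for $b\in\{0,1\}$, the event $\mathcal E_b$ that $1-g=b$ and $\pi>v$. Let $y$ be $m$ times the true probability of outcome $b$, so that $y\ge m\bar p$. The event can occur only if $y>1$, since $v\ge1/m$. It requires outcome $b$ to appear fewer than $y$ times when $2y$ appearances are expected. Hence $\Pr[\mathcal E_b]\le e^{-y/4}$.

On $\mathcal E_b$ we have

$$\ell\le z\le y\min\{1/m,\,w\}.$$

Indeed, in the cheap case $z=w\le v<y/m$, and in the other case $z=y/m$ and $w>v\ge1/m$. Moreover, $\min\{1/m,w\}$ is at most $\sqrt{w/m}$, and for $\bar p>0$ it is also at most $w\sqrt{y/(m\bar p)}$. So on $\mathcal E_b$ both $\ell\le y/m$ and $\ell\le y^{3/2}u/\sqrt m$ hold. Using $e^a-1\le ae^a$, we get

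$$\mathbf E\big[(e^{\lambda\ell}-1)\mathbf 1_{\mathcal E_b}\big]\ \le\ \frac{\lambda u}{\sqrt m}\,y^{3/2}e^{y/8}e^{-y/4}\ \le\ \frac{10\lambda u}{\sqrt m}.$$

The last step holds because $y^{3/2}e^{-y/8}$ is largest at $y=12$, where it is below 10. Adding the cases gives

$$\mathbf Ee^{\lambda\ell}\le e^{2\lambda u/\sqrt m}+20\lambda u/\sqrt m,$$

which implies (4).

*Proof of Lemma 2.3.* Let $a_j$ be the true expected cost of the $j$th candidate. Let $a$ and $\hat a$ be the averages over $j$ of the $a_j$ and of the $\hat a_j$. Given $T$, the candidates are independent. By Hoeffding's inequality, with probability at least $1-e^{-L}$,

$$a\le\mathbf E[c(s;p)\mid T]+\sqrt{L/(2m)}.$$

Now fix the candidates and put $\lambda=\sqrt{2mL}$. By convexity, $\sum_je^{-\lambda\hat a_j}\ge me^{-\lambda\hat a}$. Also, $\hat a_j-\hat a$ is an average of $m$ independent variables in $[-1,1]$ with mean $a_j-a$. Thus

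$$\mathbf Ee^{\lambda(c(\hat s;p)-a)}\ \le\ \frac1m\sum_{j=1}^m\mathbf Ee^{\lambda((a_j-a)-(\hat a_j-\hat a))}\ \le\ e^{\lambda^2/(2m)}=e^L.$$

By Markov's inequality, $c(\hat s;p)-a\le2L/\lambda=\sqrt{2L/m}$ with probability at least $1-e^{-L}$. This establishes Lemma 2.3, and with it Lemma 2 and Theorem 1. □

For regular structures the procedure is efficient whenever the optimizer is, provided that the optimizer's strategies can be run and their costs evaluated efficiently. A candidate is stored as the set $A$, the vector $g$ and at most $2n$ integers. Running it takes one call to the optimizer, and Step 3 takes $m^2$ runs.

## THE LIMITS OF FURTHER IMPROVEMENT

In this section $\mathcal S$ is the class of all strategies, and the *excess* of a strategy $s$ is $c(s;p)-c^*(p)$. We show that the bounds for additive structures are optimal, that the plug-in method does not attain them, and that they do not extend to all structures.

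A *series structure* is an additive structure in which all experiments are undetermined, and the result is decided once one experiment succeeds or all have failed. A regret lower bound for this problem, in the worst case over costs, appears in [9]. The next theorem treats individual cost vectors and includes the confidence parameter. It uses the usual hypercube and two-point methods [17].

**Theorem 2** *Consider a series structure whose relative costs $\gamma_i=c_i/C$ lie in $(0,1/2]$. Let $0<\delta\le1/8$ and $0<\epsilon\le C\sqrt{d_0\min_i\gamma_i}/768$. Suppose that a procedure using $N$ trials per experiment achieves excess at most $\epsilon$ with probability at least $1-\delta$, whenever $\gamma_i/8\le p_i\le3\gamma_i/8$ for all $i$. Then, with an absolute implied constant,*

$$N=\Omega\big((C/\epsilon)^2(d_0+\ln(1/\delta))\big).$$

**Proof.** Write $p_i=\gamma_i(1+\theta_i)/4$ with $|\theta_i|\le1/2$. The all-failures path of a strategy defines an ordering of the experiments. Following this ordering up to the first success costs no more than the strategy, so we may assume that the procedure returns an ordering.

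Every position in an ordering is reached with probability at least $1-\sum_ip_i>1/2$. If $j$ immediately precedes $i$, exchanging them saves this probability times

$$p_ic_j-p_jc_i=C\gamma_i\gamma_j(\theta_i-\theta_j)/4.$$

Sorting into decreasing order of $\theta$ by adjacent exchanges shows that the excess is at least

$$\frac C8\sum_{j\text{ before }i}\gamma_i\gamma_j\max\{\theta_i-\theta_j,0\}.$$

Split the indices into two sets, each of $\gamma$-weight at least $1/3$. For one of the sets take a single index of weight at least $1/3$ if there is one, and otherwise add indices until the weight reaches $1/3$. Name the sets $J$ and $J'$ so that $\sum_{i\in J}\sqrt{\gamma_i}\ge\sqrt{d_0}/2$.

Set $\theta_j=0$ on $J'$. For $i\in J$ set $\theta_i=(2b_i-1)\Delta_i$, where $b_i\in\{0,1\}$ and $0<\Delta_i\le1/2$. Let $a_i$ be the fraction of the weight of $J'$ that comes after $i$ in the ordering. Keeping only the pairs with one index in each set gives

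$$\text{excess}\ \ge\ \frac C{24}\sum_{i\in J}\gamma_i\Delta_i\,|a_i-b_i|.\tag{5}$$

For one trial of $e_i$, the relative entropy between the two values of $b_i$ is at most $(\gamma_i\Delta_i/2)^2/(\gamma_i/16)=4\gamma_i\Delta_i^2$.

First take $\Delta_i=\Delta/\sqrt{\gamma_i}$ with $\Delta=384\epsilon/(C\sqrt{d_0})$. The hypothesis on $\epsilon$ ensures $\Delta_i\le1/2$. Draw $b$ uniformly, and suppose that $N\le1/(8\Delta^2)$. Flipping one bit of $b$ then moves the distribution of the sample by at most $1/2$ in total variation, so $\mathbf E|a_i-b_i|\ge1/4$.

Let $Y\in[0,1]$ be the average of the $|a_i-b_i|$, $i\in J$, with weights proportional to $\sqrt{\gamma_i}$. Since $\mathbf EY\ge1/4$, we have $\Pr[Y>1/8]\ge1/7>\delta$. When $Y>1/8$, the right side of (5) exceeds $C\Delta\sqrt{d_0}/384=\epsilon$. This contradicts the guarantee. Hence $N>1/(8\Delta^2)=\Omega(d_0C^2/\epsilon^2)$.

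Next take all $\Delta_i=\Delta=150\epsilon/C$. This is below $1/2$, because $d_0\min_i\gamma_i\le1$. Compare $b=\langle0,\dots,0\rangle$ with $b=\langle1,\dots,1\rangle$. By (5), the two excesses of any ordering sum to at least $C\Delta/72>2\epsilon$. The procedure therefore yields a test between the two cases with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality gives $4N\Delta^2\ge\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. Together the two bounds prove the theorem. □

**Corollary 2** *Let $n\ge2$, $0<\alpha\le1/16$, $0<\epsilon\le C/768$ and $0<\delta\le1/8$. Over additive structures with $n$ unknown probabilities in $[\alpha,1-\alpha]$, the optimal worst-case number of trials per experiment is*

$$\Theta\big((C/\epsilon)^2(\min\{n,1/\alpha\}+\ln(1/\delta))\big).$$

**Proof.** Theorem 1 and Corollary 1 give the upper bound. For the lower bound, apply Theorem 2 to $k=\min\{n,\lfloor1/(8\alpha)\rfloor\}$ experiments of equal cost, for which $d_0=k$. Add $n-k$ free experiments of probability $1/2$ that do not affect the result. These only allow a strategy to randomize over orderings, and (5) remains true with each $a_i$ replaced by its average. □

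The next theorem shows that no analysis of the plug-in method of [15, 8] can yield Theorem 1.

**Theorem 3** *For infinitely many $n$ there is an additive structure, with unit costs and all probabilities $1/2$, that has the following property. If $\hat p$ is the vector of frequencies in $N$ trials, where $1\le N\le n/(128\ln n)$, then with probability at least $1-64/n$ every strategy optimal for $\hat p$ has excess greater than $C/40$.*

(Here $d\le2$ by Corollary 1. So for fixed $\delta$, Theorem 1 achieves excess $C/40$ with a constant number of trials.)

**Proof.** Let $n=2k$ with $k$ odd and large. Divide the undetermined experiments into blocks $E_0,E_1$ of size $k$. Add $8k$ pairs of *coins*, which are experiments of known probability $1/2$. Thus $C=18k$.

To each $\sigma\in\{0,1\}^n$ assign a set $S_\sigma$ containing one coin from each pair, so that the sets of distinct vectors differ in at least $k$ pairs. A greedy choice works, since a Hamming ball of radius $k$ occupies at most a fraction $e^{-9k/4}<2^{-n}$ of $\{0,1\}^{8k}$.

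Let $j(\sigma)$ be the parity of the outcomes in $S_\sigma$. Say that $\sigma$ *wins* if more than half of the outcomes in $E_{j(\sigma)}$ agree with $\sigma$. The result is Success once $S_\sigma\cup E_{j(\sigma)}$ has been performed for a winning $\sigma$. It is Failure if everything has been performed and no $\sigma$ wins, and Undecided otherwise. This structure is additive. Every search costs at least $9k$, and a search that performs $S_\sigma$ for a losing $\sigma$ costs at least $10k$.

We first bound $c^*(p)$. Perform $r=\lceil k^{2/3}\rceil$ experiments in each block, and choose a $\sigma$ agreeing with all their outcomes. Then perform $S_\sigma$ and the rest of $E_{j(\sigma)}$, and perform everything if $\sigma$ loses. By Hoeffding's inequality $\sigma$ loses with probability at most $e^{-r^2/(2k)}$. Hence $c^*(p)\le9k+o(k)$.

Next we bound $c^*(\hat p)$. The variable $\hat p_i-\frac12$ has second moment $1/(4N)$ and fourth moment at most $3/(4N)^2$. Hölder's inequality then gives $\mathbf E|\hat p_i-\frac12|\ge1/(4\sqrt N)$. By Chebyshev's inequality, with probability at least $1-32/k$, the sum of the $|\hat p_i-\frac12|$ is at least $k/(8\sqrt N)$ in each block. Assume that this happens.

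Under $\hat p$, the vector $\sigma$ obtained by rounding $\hat p$ loses with probability at most $e^{-k/(32N)}\le k^{-2}$. Trying this $\sigma$ first shows that $c^*(\hat p)\le9k+9/k$.

Let $s$ be optimal for $\hat p$. Call a search *orderly* if its first $8k$ experiments form a set $S_\sigma$. Whether a search is orderly, and for which $\sigma$, depends only on the coins.

Consider a search that is not orderly, just before the outcome of its $8k$th coin is seen. Either these $8k$ coins do not form a set $S_\sigma$, or some block has already been touched. In the first case the cost will exceed $9k$. In the second case the parity points to the other block with probability $1/2$, and then the cost again exceeds $9k$. Since $c(s;\hat p)\le9k+9/k$, the search is orderly with probability at least $1-18/k$. This probability is the same under $\hat p$ and under $p$.

Under $p$, and given the coins, the $\sigma$ chosen in an orderly search loses with probability $1/2$. Thus

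$$c(s;p)\ge9k+\frac k2\Big(1-\frac{18}k\Big).$$

The excess is at least $k/2-o(k)$, which is greater than $C/40$ for large $k$. □

Finally, balanced probabilities alone do not remove the dependence on $n$. If a further experiment can undo a decision, a linear sample may be necessary even with unit costs.

**Theorem 4** *For infinitely many $n$ there is a nonregular structure with unit costs that has the following property. For every procedure using $N\le n/40000$ trials per experiment, there is a $p\in[1/4,3/4]^n$ under which the excess is greater than $C/20$ with probability more than $1/5$.*

**Proof.** Take $k$ pairs of experiments, with $k$ odd and large, so that $n=C=2k$. The result is Success if exactly one member of each pair has been performed and most of these have succeeded. It is Failure if everything has been performed, and Undecided otherwise. A search costs either $k$ or $2k$.

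Let $\Delta=2/\sqrt k$. Independently in each pair, give a uniformly chosen member probability $\frac12+\Delta$, and give the other $\frac12-\Delta$. Performing the better members shows that $c^*(p)\le k(1+e^{-8})$.

Call the member that is more likely to be better, given the sample, the *favourite*, breaking ties at random. By Pinsker's inequality, the two possible distributions of a pair's sample are within total variation distance $5\Delta\sqrt N$. So the favourite is the better member with probability at most $(1+5\Delta\sqrt N)/2$. Averaged over $p$ and the sample, the favourites therefore succeed independently with a common probability $\frac12+\eta$, where $0\le\eta\le20\sqrt N/k$. By Pinsker's inequality again, most of them succeed with probability at most $\frac12+\eta\sqrt{2k}\le0.7$.

No strategy stops at cost $k$ more often than this. To see why, condition on the sample, under which the pairs remain independent. Attach an independent uniform variable on $[0,1]$ to each pair. Let the first experiment performed in a pair succeed when this variable is below its posterior success probability. This simulates the search correctly until some pair is used twice. Every success in the simulation would also have been a success for the favourite.

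The expected excess is thus at least $(0.3-e^{-8})k>0.29k$. Since the excess is at most $k$, it is greater than $0.1k=C/20$ with probability more than $1/5$. The same then holds for some fixed $p$. □

## CONCLUSION

The factor $n^2$ in the bound of Orponen and Greiner, and the factor $n$ in its successors, can be replaced by a parameter $d$ that depends on the price of previewing experiments and on the rarity of their outcomes. For additive structures the resulting bounds are tight up to a constant factor. They are independent of the number of experiments when the probabilities are bounded away from 0 and 1, however complex the result function is. The method uses the same optimizer as the plug-in approach, but lets the strategy spend a little on the current search before committing to a plan.

We have assumed that every experiment can be sampled freely. We leave open the optimal dependence on $d$ when the learner sees only the experiments performed in its own searches.
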